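\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm,framed,natbib,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}

\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ab}{{\bf a}}
\newcommand{\bb}{{\bf b}}
\newcommand{\eb}{{\bf e}}
\newcommand{\kb}{{\bf k}}
\newcommand{\pb}{{\bf p}}
\newcommand{\s}{{\bf s}}
\newcommand{\ub}{{\bf u}}
\newcommand{\x}{{\bf x}}
\newcommand{\y}{{\bf y}}
\newcommand{\z}{{\bf z}}
\newcommand{\one}{{\bf 1}}
\newcommand{\Am}{{\bf A}}
\newcommand{\gb}{\boldsymbol{\gamma}}
\newcommand{\pf}[1]{\medskip\noindent\textbf{\textit{Proof of #1:}}}
\newcommand{\done}{\hfill$\square$\medskip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}

\title{Optimal Sub-sampled Cubic Regularization\\ for Non-convex Generalized Linear Models}
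\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many loss evaluations it takes to find an approximate local minimum of a regularized generalized linear model with $n$ datapoints in dimension $d$. Sub-sampled cubic regularization is commonly tested on such models, but its guarantees treat the losses as unstructured functions, for which the rate $\epsilon^{-3/2}$ cannot be improved. We show that generalized linear models have a different complexity, and we determine it up to logarithmic factors. With non-convex Lipschitz links and any known smooth regularizer, it is
$\min\{\sqrt{nd}/\epsilon,\ n/\epsilon,\ \sqrt d/\epsilon^{2},\ \epsilon^{-3}\}$
as soon as $n$ and $d$ exceed a power of $\log(1/\epsilon)$. The upper bound is attained by a cubically regularized method that takes logarithmically many steps and uses a randomly tabulated model in place of a Taylor model. The lower bound holds for all randomized algorithms, with derivatives of every order, and already for first-order critical points. For $n\le\epsilon^{-2}$, sampling thus improves on the deterministic bound $n/\epsilon$ precisely when $n\gg d$. These results concern oracle complexity: the subproblems of the optimal method are solved by exhaustive search.
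\end{abstract}

\section{Introduction}

This paper is about finite sums of the form
\begin{equation}\label{eq:f}
f(\x)=\frac1n\sum_{i=1}^n f_i(\x),\qquad f_i(\x)=\phi_i(\ab_i^\intercal\x)+\psi(\x),\qquad \x\in\R^d,
\end{equation}
where $\ab_i$ is a feature vector, $\phi_i:\R\to\R$ is a link function and $\psi$ is a regularizer. Neither the links nor the regularizer need to be convex. Examples are logistic regression with a non-convex penalty, robust regression and classification with a sigmoid loss. We look for an approximate second-order critical point and count how often the individual losses are evaluated.

Cubic regularization finds such a point in $O(\epsilon^{-3/2})$ iterations \citep{nesterov2006,cartis2011}. \citet{kohler2017} proposed to make these iterations cheaper by sub-sampling the gradient and the Hessian. They aimed at the regime $n\gg d$, and their main experiments are instances of Eq.~\ref{eq:f}. Later work reduced the number of evaluations to $\tilde O(n^{3/4}\epsilon^{-3/2})$, or $\tilde O(\epsilon^{-3})$ for very large $n$, and matching lower bounds are now known (see Section~\ref{sec:related}). However, the hard losses in those lower bounds are not of the form of Eq.~\ref{eq:f}. This leaves two questions about the problems for which the method was designed. (1) Is $\epsilon^{-3/2}$ the right rate for them? (2) How much can sampling save, and does the ratio $n/d$ really matter?

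We answer both. Throughout, let
\begin{equation}\label{eq:eff}
n_\epsilon:=\min\{n,\kappa_f^2/\epsilon^2\},\qquad d_\epsilon:=\min\{d,n_\epsilon\},
\end{equation}
where $\kappa_f$ is the Lipschitz constant of the links. Our contributions are as follows:
\begin{itemize}
\itemsep0em
\item We give a cubically regularized method that finds an approximate second-order critical point with $\tilde O(\kappa_f\sqrt{n_\epsilon d_\epsilon}/\epsilon)$ evaluations. The initial gap and the smoothness constants enter only through logarithms.
\item We prove that every randomized algorithm needs this many evaluations, up to logarithmic factors. The two bounds match in $n$, $d$ and $\epsilon$ simultaneously (Table~\ref{tab}).
\item In particular, the exponent of $1/\epsilon$ drops from $3/2$ to $1$ at high accuracy, in every dimension. On the other hand, the $\epsilon^{-3}$ barrier of stochastic optimization persists for regularized generalized linear models once $n,d\ge\epsilon^{-2}$.
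\end{itemize}

\begin{table}[h]
\centering
\begin{tabular}{l|c|cc}
 & general losses & \multicolumn{2}{c}{Eq.~\ref{eq:f}, upper and lower bound (this work)}\\
 & (dimension-free upper bound) & $d\le n_\epsilon$ & $d\ge n_\epsilon$\\ \hline
$n\le\epsilon^{-2}$ & $n^{3/4}\epsilon^{-3/2}$ & $\sqrt{nd}/\epsilon$ & $n/\epsilon$\\
$n\ge\epsilon^{-2}$ & $\epsilon^{-3}$ & $\sqrt d/\epsilon^{2}$ & $\epsilon^{-3}$
\end{tabular}
\caption{Evaluations for an $(\epsilon,\sqrt\epsilon)$-critical point, without logarithms and problem constants.}\label{tab}
\end{table}

\section{Related work}\label{sec:related}

\paragraph{Sampling techniques for cubic regularization.}
The method of \citet{kohler2017} draws new samples in each iteration. Variance reduction improves its cost to $\tilde O(n^{4/5}\epsilon^{-3/2})$ \citep{zhou2019} and to $\tilde O(n^{3/4}\epsilon^{-3/2})$ \citep{shen2019}. First-order methods reach a small gradient with $O(\min\{\sqrt n\epsilon^{-2},\epsilon^{-3}\})$ evaluations \citep{fang2018}. All of these methods track derivatives along a path of short steps. Ours does not follow such a path.

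\paragraph{Lower bounds.}
\citet{carmon2020} showed that $\epsilon^{-3/2}$ is optimal for a single unstructured function. \citet{emmenegger2022} extended the question to finite sums, and \citet{wu2026} proved that the factor $n^{3/4}$ is necessary for components with Lipschitz Hessians. In the stochastic setting the optimal rate is $\epsilon^{-3}$ \citep{arjevani2020}, even when samples may be revisited \citep{chen2026}. These constructions hide many directions inside one component. In Eq.~\ref{eq:f} a component has a single direction, which we reveal to the algorithm, so a different construction is needed. One of our ingredients, spreading a bit over many weakly biased components, is the dense weak hiding of \citet{peng2026}. We also use the secret sharing scheme of \citet{shamir1979}. Forcing a search along a locally verifiable computation is an idea from the hardness of local search \citep{hubacek2017}, and our tree schedule resembles the merging of certificates in \citet{choudhuri2019}.

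\paragraph{Structured and low-dimensional problems.}
In very small dimension, coarse global information can trap a critical point faster than descent reaches it \citep{vavasis1993,bubeck2020,hollender2023}. We use the same principle, but the structure of Eq.~\ref{eq:f} makes global information affordable in every dimension. Tabulating univariate functions on successively finer grids is classical for separable \emph{convex} problems \citep{hochbaum1990}. Our accumulated penalties are a finite version of the variational principle of \citet{borwein1987}; see \citet{allenzhu2018} for a convex analogue. Dimension-free uniform convergence for generalized linear models \citep{foster2018} explains why $\epsilon^{-2}$ datapoints suffice, but not how often each must be evaluated.

\section{Formulation}

\subsection{Objective function and oracle}

The regularizer $\psi$ is known, and the links are accessed through an oracle. A \emph{query} $(i,\x)$ returns $\ab_i$ together with $\phi_i$, $\phi_i'$ and $\phi_i''$ at $\ab_i^\intercal\x$. This is the usual incremental second-order oracle, with the feature vector made explicit. Once $\ab_i\ne{\bf 0}$ is known, $\phi_i$ can be queried at any real argument. Components with $\ab_i={\bf 0}$ are constant in $\x$, so we may take their links to be zero. The goal is a point with
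\begin{equation}\label{eq:sosp}
\norm{\nabla f(\x)}\le\epsilon,\qquad \nabla^2f(\x)\succeq-\sqrt{\kappa_H\epsilon}\,{\bf I},
\end{equation}
where $\kappa_H$ is the Lipschitz constant of $\nabla^2 f$. We write $\mathcal L:=f-\psi$ for the data term.

\subsection{Algorithm}

Algorithm~\ref{alg} differs from standard cubic regularization in two ways. It starts from a very large radius, which it halves in each iteration. It also keeps all earlier cubic penalties. Given a model $\mathcal D_k(\s)$ of $\mathcal L(\x_k+\s)-\mathcal L(\x_k)$, iteration $k$ minimizes
\begin{equation}\label{eq:model}
m_k(\s):=\mathcal D_k(\s)+\psi(\x_k+\s)+\sum_{j\le k}\frac{\sigma_j}{3}\norm{\x_k+\s-\x_j}^3 .
\end{equation}

\begin{algorithm}[h]
\caption{Tabulated Cubic Regularization}\label{alg}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} $\x_0$, gap bound $\Delta$, parameters $K,\alpha$ (Eq.~\ref{eq:param}), $N$ (Eq.~\ref{eq:N}) and $M$ (Eq.~\ref{eq:M})
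\FOR{$k=0,\dots,K-1$}
\STATE Set $R_k=2^{-k}\Delta/\alpha$ and $\sigma_k=3\alpha/R_k^2$
\STATE Build $\mathcal D_k$ (Eq.~\ref{eq:D}) from $N$ components and $4M+1$ queries to each
\STATE Set $\x_{k+1}=\x_k+\s_k$, where $\s_k$ minimizes $m_k$ over $\norm{\s}\le R_k$
\ENDFOR
\STATE {\bfseries Output:} $\x_K$
\end{algorithmic}
\end{algorithm}

\subsection{Model construction}

Let $\nu:=\alpha/\kappa_f$. If $N=n$, let $S$ contain every index once. Otherwise let $S$ consist of $N$ independent uniform indices. The rescaled links
\[
h_i(t):=\frac{\phi_i(\ab_i^\intercal\x_k+R_kt)-\phi_i(\ab_i^\intercal\x_k)}{\kappa_fR_k},\qquad t\in[-1,1],
\]
are $1$-Lipschitz and vanish at $0$. For each entry $i$ of $S$, draw an independent uniform $U_i\in[0,1]$. Query $h_i$ at the points $j/M$ for $-M\le j\le M$, and at $t_{ij}:=(j+U_i)/M$ for $-M\le j<M$. Put $\hat h_i(1):=h_i(1)$ and
\begin{equation}\label{eq:hat}
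\hat h_i(t):=h_i(j/M)+\frac{h_i'(t_{ij})}{M}\,1\{t\ge t_{ij}\}\qquad\text{for } \frac jM\le t<\frac{j+1}M .
\end{equation}
Unlike an interpolant, this estimate is unbiased at every $t$. The errors of different components therefore cancel, which permits a coarse grid.

Let $\Pi$ be the orthogonal projection onto the span of the sampled features. This span has dimension at most $d':=\min\{d,N\}$, so its unit ball has a $(\nu/16)$-net $\mathcal N$ of size at most $(33/\nu)^{d'}$. We define
\begin{equation}\label{eq:D}
\mathcal D_k(\s):=\kappa_fR_k\min\Big\{\frac1N\sum_{i\in S}\hat h_i(\ab_i^\intercal\ub)\ :\ \ub\in\mathcal N,\ \norm{\ub-\Pi\s/R_k}\le\frac\nu{16}\Big\}.
\end{equation}

\subsection{Model minimization}

The model is lower semicontinuous, so $\s_k$ exists. Computing it requires no queries, but exhaustive search is exponential in the dimension, and we make no claim of practical efficiency. If one charges only for products with the data matrix $\Am$, whose rows are $\ab_i^\intercal$, then the rate $1/\epsilon$ can be had in polynomial time. We record this elementary complement, which is not used later.

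\begin{proposition}[Passes over the data]\label{p:passes}
Let $\psi=0$, $\norm{\ab_i}\le1$ and $f(\x_0)-\inf f\le\Delta$, and let each $\phi_i'$ be $\kappa_g$-Lipschitz. A point with $\norm{\nabla f(\x)}\le\epsilon$ can be found with $2+2\sqrt{8\kappa_g\Delta}/\epsilon$ products with $\Am$ or $\Am^\intercal$, and polynomially many link evaluations and arithmetic operations.
\end{proposition}

\section{Theoretical analysis}

We first state the agreement that the model must have with the objective and give sampling conditions that ensure it. We then derive the convergence guarantees and show that the resulting complexity is optimal. All proofs are in the Appendix.

\subsection{Assumptions}

\begin{assumption}[Continuity]\label{a:cont}
The functions $\phi_i$ and $\psi$ are $C^2$, with $\norm{\ab_i}\le1$ and $|\phi_i'|\le\kappa_f$. The gradient and the Hessian of $f$ are Lipschitz with constants $\kappa_g$ and $\kappa_H$, and $f(\x_0)-\inf f\le\Delta$.
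\end{assumption}

We take $\epsilon\le\kappa_f$ and, enlarging $\Delta$ if necessary, $\Delta\ge\epsilon^{3/2}/\sqrt{\kappa_H}$. Let $K$ be the smallest positive integer for which
\begin{equation}\label{eq:param}
\alpha:=\frac{\epsilon}{1000K}\qquad\text{satisfies}\qquad R_K:=\frac{2^{-K}\Delta}{\alpha}\le\min\Big\{\sqrt{\frac{\alpha}{\kappa_H}},\frac{\alpha}{\kappa_g}\Big\}.
\end{equation}
Then $K=O(\log(2+\Delta\kappa_g\epsilon^{-2}+\Delta\sqrt{\kappa_H}\epsilon^{-3/2}))$.

\begin{assumption}[Sufficient agreement of $\mathcal L$ and $\mathcal D$]\label{a:agree}
For all $k<K$ and $\norm\s\le R_k$,
\[
|\mathcal D_k(\s)-\mathcal L(\x_k+\s)+\mathcal L(\x_k)|\le\alpha R_k/4 .
\]
\end{assumption}

The tolerance is proportional to the radius. For Lipschitz links, all iterations are therefore equally expensive.

\subsection{Sampling conditions}

Fix a failure probability $\delta\in(0,1)$ and let $\ell_\delta:=\log(4K/\delta)$. The next two lemmas refer to one iteration, conditionally on the earlier ones.

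\begin{lemma}[Component sampling]\label{l:comp}
Let
\begin{equation}\label{eq:N}
N=\min\{n,\lceil 8000\,\ell_\delta/\nu^2\rceil\}.
\end{equation}
With probability at least $1-\delta/(2K)$,
\[
\sup_{\norm\ub\le1}\Big|\frac1N\sum_{i\in S}h_i(\ab_i^\intercal\ub)-\frac1n\sum_{i=1}^nh_i(\ab_i^\intercal\ub)\Big|\le\frac\nu{16}.
\]
\end{lemma}

\begin{lemma}[Link sampling]\label{l:link}
Let
\begin{equation}\label{eq:M}
M=\Big\lceil\frac{12}{\nu}\sqrt{\frac{d'\log(33/\nu)+\ell_\delta}{N}}\Big\rceil .
\end{equation}
With probability at least $1-\delta/(2K)$, we have $|\frac1N\sum_{i\in S}(\hat h_i-h_i)(\ab_i^\intercal\ub)|\le\nu/8$ for all $\ub\in\mathcal N$.
\end{lemma}

\begin{framed}
\begin{theorem}[Model sampling]\label{t:samp}
Let A\ref{a:cont} hold and choose $N$ and $M$ by Eqs.~\ref{eq:N} and~\ref{eq:M}. Then A\ref{a:agree} holds with probability at least $1-\delta$.
\end{theorem}
\end{framed}

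\subsection{Convergence analysis}

\subsubsection{Preliminary results}

Let $F_k(\x):=f(\x)+\sum_{j<k}\frac{\sigma_j}3\norm{\x-\x_j}^3$. Each iteration halves the bound on the \emph{global} gap of this penalized objective.

\begin{lemma}[Gap halving]\label{l:gap}
Under A\ref{a:cont} and A\ref{a:agree}, $F_k(\x_k)-\inf F_k\le\alpha R_k$ for all $k\le K$.
\end{lemma}

\subsubsection{Global convergence to a second-order critical point}

Each penalty changes the gradient at later iterates by only $O(\alpha)$. Near-optimality for $F_k$ therefore implies near-criticality for $f$.

\begin{framed}
\begin{theorem}[Second-order criticality]\label{t:crit}
Under A\ref{a:cont} and A\ref{a:agree}, the output $\x_K$ satisfies Eq.~\ref{eq:sosp}.
\end{theorem}
\end{framed}

\subsubsection{Worst-case complexity}

\begin{framed}
\begin{theorem}[Upper bound]\label{t:upper}
Under A\ref{a:cont}, Algorithm~\ref{alg} returns a point satisfying Eq.~\ref{eq:sosp} with probability at least $1-\delta$. It makes
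\[
\tilde O\big(\kappa_f\sqrt{n_\epsilon d_\epsilon}/\epsilon\big)
\]
queries, where $\tilde O$ hides a polynomial in $K$, $\log(2\kappa_f/\epsilon)$ and $\log(2/\delta)$. A deterministic variant makes $O(nK^2\kappa_f/\epsilon)$ queries.
\end{theorem}
\end{framed}

\subsection{Lower bound}

From now on $\kappa_f=\kappa_g=\kappa_H=\Delta=1$, $\x_0={\bf 0}$ and $L:=\lceil\log_2(1/\epsilon)\rceil$.

\begin{framed}
\begin{theorem}[Lower bound]\label{t:lower}
There are absolute constants $c,\epsilon_0>0$ with the following property. For all $\epsilon\le\epsilon_0$ and $n,d\ge L^c$, there are fixed unit vectors $\ab_i$, a fixed regularizer $\psi$ and a distribution over links such that:
\begin{enumerate}
\itemsep0em
\item[(i)] The $\phi_i$ and $\psi$ are $C^\infty$, their derivatives of orders one to three have norm at most $1/2$, and $f({\bf 0})-\inf f\le1$.
\item[(ii)] Every randomized algorithm that makes at most $L^{-c}\sqrt{n_\epsilon d_\epsilon}/\epsilon$ queries outputs a point with $\norm{\nabla f(\x)}\le\epsilon$ with probability at most $1/4$.
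\end{enumerate}
This holds even if all $\ab_i$ are known in advance and a query returns all derivatives of the link.
\end{theorem}
\end{framed}

By (i), each $f_i$ also satisfies the continuity assumption of \citet{kohler2017}. Together, Theorems~\ref{t:upper} and~\ref{t:lower} show that the minimax number of queries is
\[
\tilde\Theta\Big(\frac{\sqrt{n_\epsilon d_\epsilon}}\epsilon\Big)=\tilde\Theta\Big(\min\Big\{\frac{\sqrt{nd}}\epsilon,\ \frac n\epsilon,\ \frac{\sqrt d}{\epsilon^2},\ \frac1{\epsilon^3}\Big\}\Big).
\]

We outline the construction, ignoring logarithms. A link is a one-dimensional array of bits, and an optimization variable selects the site at which it is read. Take a binary tree with $T$ leaves. A node at level $\ell$ has a secret \emph{key}, which is a tuple of sites in a window of length $2^\ell$. These sites jointly store a message. The messages of two siblings reveal the key of their parent, and the message of a parent reveals the keys of its children. A key can thus be found by reading most of its window or by finding the keys of both children. Either way costs about $2^\ell$ sites.

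The regularizer turns a traversal of this tree into a descending valley, and every approximate critical point reveals the key of the root. The difficulty is that the valley has depth $\epsilon T$, whereas a link that hides its bits well can exert only a weak force. We let about $d_\epsilon$ groups of links push together on a register that holds a codeword. This supports $T\approx\sqrt{d_\epsilon/n_\epsilon}/\epsilon$, while reading a site costs about $n_\epsilon$ queries.

\section{Conclusion}

We determined the oracle complexity of regularized non-convex generalized linear models up to logarithmic factors. It is below the dimension-free bounds for general losses unless both $n$ and $d$ are of order $\epsilon^{-2}$ or more. For $d\le n\le\epsilon^{-2}$, the best sampling scheme improves on $n/\epsilon$ by the factor $\sqrt{n/d}$, which gives a precise meaning to the regime $n\gg d$. Two questions remain open. We do not know whether the optimal number of queries can be attained in polynomial time. Our hard instance also uses a specially designed regularizer, so the complexity for a particular choice such as $\psi=0$ could be smaller.

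\newpage
\appendix
\section{Appendix}

\subsection{Concentration inequalities and sampling schemes}

\pf{Lemma~\ref{l:comp}}
There is nothing to prove if $N=n$. Otherwise let $Z$ be the supremum, and let $\xi_i$ be independent uniform signs. The contraction inequality \citep[Theorem~4.12]{ledoux1991} states that $\E\sup_{t\in\mathcal T}|\sum_i\xi_ih_i(t_i)|\le2\,\E\sup_{t\in\mathcal T}|\sum_i\xi_it_i|$ for bounded $\mathcal T$ and $1$-Lipschitz $h_i$ with $h_i(0)=0$. Together with symmetrization it gives
\[
\E Z\le\frac4N\,\E\Big\|\sum_{i\in S}\xi_i\ab_i\Big\|\le\frac4{\sqrt N}.
\]
Replacing one index changes $Z$ by at most $2/N$. By McDiarmid's inequality, with probability at least $1-e^{-\ell_\delta}$,
\[
Z\le4/\sqrt N+\sqrt{2\ell_\delta/N}\le5.5\sqrt{\ell_\delta/N}\le\nu/16 .
\]
\done

\pf{Lemma~\ref{l:link}}
Condition on $S$. For $t\in[j/M,(j+1)/M)$ we have $\E\hat h_i(t)=h_i(j/M)+\int_{j/M}^th_i'=h_i(t)$, and $\hat h_i(t)$ lies in a fixed interval of length $2/M$. By Hoeffding's inequality, the bound fails at a given $\ub$ with probability at most $2\exp(-NM^2\nu^2/128)$. By Eq.~\ref{eq:M}, the sum of these probabilities over $\mathcal N$ is at most $2e^{-\ell_\delta}$.
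\done

\pf{Theorem~\ref{t:samp}}
With probability at least $1-\delta$, both lemmas hold in all iterations. For any $\ub$ admissible in Eq.~\ref{eq:D} and any $i\in S$, we have $|h_i(\ab_i^\intercal\ub)-h_i(\ab_i^\intercal\s/R_k)|\le\nu/16$. Hence the model error is at most $\kappa_fR_k(\nu/8+\nu/16+\nu/16)=\alpha R_k/4$.
\done

\subsection{Convergence analysis}

\pf{Lemma~\ref{l:gap}}
The case $k=0$ holds because $\alpha R_0=\Delta$. Assume the claim for $k$. If $\norm\s>R_k$, then
\[
F_{k+1}(\x_k+\s)>\inf F_k+\alpha R_k\ge F_k(\x_k)=F_{k+1}(\x_k).
\]
So $F_{k+1}$ attains its infimum in the ball of radius $R_k$ around $\x_k$. On this ball, $m_k(\s)$ and $F_{k+1}(\x_k+\s)-\mathcal L(\x_k)$ differ by at most $\alpha R_k/4$. Thus $F_{k+1}(\x_{k+1})-\inf F_{k+1}\le\alpha R_k/2=\alpha R_{k+1}$.
\done

\pf{Theorem~\ref{t:crit}}
Let $\norm{\x-\x_k}\le R_k$ and $j<k$. Then $\norm{\x-\x_j}\le R_j+\dots+R_k\le2R_j$. At $\x$, the $j$-th penalty therefore has gradient norm at most $4\sigma_jR_j^2=12\alpha$ and Hessian norm at most $4\sigma_jR_j=12\alpha/R_j$. Summing over $j$,
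\begin{equation}\label{eq:pen}
\norm{\nabla(F_k-f)(\x)}\le12k\alpha,\qquad\norm{\nabla^2(F_k-f)(\x)}\le12\alpha/R_k .
\end{equation}

\emph{First order.} By Eqs.~\ref{eq:param} and~\ref{eq:pen}, $\norm{\nabla^2F_K}\le13\alpha/R_K$ on the ball of radius $R_K$ around $\x_K$. Consider a step of length $R_K$ against the gradient. Lemma~\ref{l:gap} gives
\[
-\alpha R_K\le-R_K\norm{\nabla F_K(\x_K)}+6.5\,\alpha R_K .
\]
Hence $\norm{\nabla f(\x_K)}\le(7.5+12K)\alpha\le\epsilon$.

\emph{Second order.} Let $r=\sqrt{\alpha/\kappa_H}$. Since $R_0\ge r\ge R_K$, some $k\le K$ has $r/2<R_k\le r$. For a unit vector $\ub$, Lemma~\ref{l:gap} and Eq.~\ref{eq:pen} give
\begin{align*}
-2\alpha R_k&\le F_k(\x_k+R_k\ub)+F_k(\x_k-R_k\ub)-2F_k(\x_k)\\
&\le R_k^2\,\ub^\intercal\nabla^2f(\x_k)\ub+\kappa_HR_k^3/3+12\alpha R_k .
\end{align*}
So $\nabla^2f(\x_k)\succeq-29\kappa_Hr\,{\bf I}$. As $\norm{\x_K-\x_k}\le2r$, the smallest eigenvalue of $\nabla^2f(\x_K)$ is at least $-31\sqrt{\kappa_H\alpha}\ge-\sqrt{\kappa_H\epsilon}$.
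\done

\pf{Theorem~\ref{t:upper}}
Correctness follows from Theorems~\ref{t:samp} and~\ref{t:crit}. Since $N=O(\sqrt{N\ell_\delta}/\nu)$, the number of queries is
\[
KN(4M+1)=O\Big(\frac K\nu\sqrt{N\,(d'\log(33/\nu)+\ell_\delta)}\Big).
\]
Here $1/\nu=1000K\kappa_f/\epsilon$, $N=\tilde O(n_\epsilon)$ and $d'=\tilde O(d_\epsilon)$. For the deterministic variant take $N=n$, $M=\lceil16/\nu\rceil$ and $U_i=0$. Then $|\hat h_i-h_i|\le2/M\le\nu/8$ everywhere, so A\ref{a:agree} holds.
\done

\pf{Proposition~\ref{p:passes}}
We use sequential subspace minimization. Store $\Am\x_0$, orthonormal vectors $\ub_1,\dots,\ub_k$ and their images $\Am\ub_j$. Gradient descent on $\x_0+\mathrm{span}\{\ub_j\}$ needs no further products. Run it until the projected gradient has norm at most $\epsilon/2$, and then compute $\nabla f$ with one product. Stop if $\norm{\nabla f}\le\epsilon$.

Otherwise, let $\ub_{k+1}$ be the normalized component of $\nabla f$ orthogonal to the span, and compute $\Am\ub_{k+1}$. Put $\lambda_{k+1}=\norm{\Am\ub_{k+1}}^2/n$. Along $\ub_{k+1}$ the slope is at least $\epsilon/2$ and is $\kappa_g\lambda_{k+1}$-Lipschitz, so one step decreases $f$ by at least $\epsilon^2/(8\kappa_g\lambda_{k+1})$. Orthonormality gives $\sum_j\lambda_j\le1$, and hence $\sum_{j\le k}1/\lambda_j\ge k^2$. Thus $k\le\sqrt{8\kappa_g\Delta}/\epsilon$. The inner loops take $O(\kappa_g\Delta/\epsilon^2)$ steps in total.
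\done

\subsection{Lower bound}

The notation of this section is independent of the preceding proofs. We assume that $\epsilon$ is small enough. Set
\[
J=2L,\qquad r=6JL,\qquad B=2DrJ,\qquad T=2^H,
\]
where the positive integers $D$ and $H$ are chosen in Section~\ref{s:sum} and satisfy $\sqrt B\le T\le1/\epsilon$. Further set
\[
\Lambda=L^{c_1},\qquad\mu=L^{-c_2},\qquad\eta=\mu^2,\qquad\Gamma=\Lambda^2T/\sqrt B\ge1 .
\]
Here $c_1$ is a large constant and $c_2$ is large compared with $c_1$. We write $C$ for absolute constants and $P$ for factors $L^{O(1)}$ whose exponent does not depend on $c_1$ or $c_2$. Both may change from line to line.

\subsubsection{The schedule}

Take a complete binary tree with $T$ leaves, which are at level $0$. Give the root an extra parent $\top$ at level $H+1$, and call all nodes other than $\top$ \emph{real}. We write $v^+$ for the parent of $v$, $\ell(v)$ for its level and $w_v=2^{\ell(v)}$.

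Go through the nodes in post-order, starting at time $0$, and assign them consecutive blocks $[t_v,t_v+7w_v]$. Each block consists of seven \emph{phases} of length $w_v$. The subtree of a node at level $\ell$ occupies an interval of length at most $7(\ell+1)2^\ell$. Fix a smooth nondecreasing $S$ with $S=0$ on $(-\infty,0]$ and $S=1$ on $[1,\infty)$. Then
\[
S_{v,i}(\tau):=S\big((\tau-t_v)/w_v-i+1\big)
\]
rises from $0$ to $1$ during phase $i$ of $v$. We put $S_{\top^+,1}:=0$.

A real node has a \emph{window} $I_v=\{t_v,\dots,t_v+w_v-1\}$, whose elements are called \emph{sites}. The windows are disjoint and contain $(H+1)T$ sites in total. The \emph{keys} $\kb_v\in I_v^J$ are independent and uniform. The key of a leaf is deterministic.

There are $2(H+1)$ \emph{heads}, a left and a right one for each level. A real node $v$ uses the head $h(v)$ given by its level and side, the root counting as a left child. For distinct nodes with the same head, the intervals from $t_v$ to the end of the block of $v^+$ have disjoint interiors.

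The variables are a time $\tau\in\R$ and, for every head, a position $\z_h\in\R^J$ and a register $\y_h\in\R^B$. The head reads the data at $\pb_h:=\tau\one+\z_h$. For a head at level $\ell$, let $\bar g_h=\max\{1,\Lambda2^\ell/\Gamma\}$ and define
\begin{align*}
\gb_h(\tau)&=\sum_{v:\,h(v)=h}S_{v,2}(1-S_{v^+,6})\,(\kb_v-\tau\one),\\
g_h(\tau)&=1+(\bar g_h-1)\sum_{v:\,h(v)=h}S_{v,3}(1-S_{v^+,5}).
\end{align*}
The first function is the intended position of the head, and the second will be the size of its register. The head is \emph{parked} if all coefficients $S_{v,2}(1-S_{v^+,6})$ vanish, and \emph{anchored} if one of them equals $1$. It is \emph{released} if the sum in $g_h$ equals $1$. Whenever that sum is positive, the head is anchored at all nearby times. Hence $g_h=1$ for a parked head, and at every time
\begin{equation}\label{eq:gate}
g_h=1\qquad\text{or}\qquad\gb_h'=-\one .
\end{equation}

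Let $\eb_h=\z_h-\gb_h(\tau)$ and $\lambda_v=1-S_{v,7}$. Fix a smooth $\chi:[0,\infty)\to[0,1]$ with $\chi(0)=1$, $\chi'<0$ on $[0,1/64)$ and $\chi=0$ on $[1/64,\infty)$. For real $v$ put
\[
q_v=\norm{\eb_{h(v)}}^2+\lambda_v\sum_{u:\,u^+=v}\norm{\eb_{h(u)}}^2,\qquad\Theta_v=1-\chi(q_v),
\]
and let $\Theta_\top=1$. The \emph{ideal penalty} is $U(\tau,\z)=\sum_vc_v\Theta_v$, where
\[
c_v=\pi_vA_v,\qquad\pi_v=S_{v,1}(1-S_{v^+,1}),\qquad A_v=56(\ell(v)+1)^2w_v+4(\tau-t_v).
\]

The phases of $v$ have the following roles. In phase 1 its penalty replaces those of its children. In phase 2 its head moves to its key, and in phase 3 its register is released. In phase 4 this register takes over the evaluation of the penalty (Eq.~\ref{eq:W}). In phases 5 to 7 the registers of the children shrink, their heads are parked, and they leave $q_v$.

We record some bounds. For real $v$, the coefficient $c_v$ and the term of $v$ in $\gb_{h(v)}$ vanish unless $0\le\tau-t_v\le14(\ell(v)+2)w_v$. Hence $0\le c_v\le Pw_v$ for real $v$, and the derivatives of orders one to three of all $c_v$ and $\gb_h$ are at most $P$. At most $O(L)$ of the $c_v$ are nonzero at any time. For a head at level $\ell$ we have $1\le g_h\le\Lambda2^\ell$, and the first three derivatives of $g_h$ are at most $C\Lambda$. Finally, $\rho_h:=g_h/\sqrt B\le\max\{B^{-1/2},1/\Lambda\}$ is smaller than any given constant.

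\begin{lemma}[Penalties increase with time]\label{l:mono}
At every point, $\sum_vc_v'\Theta_v\ge4\sum_v\pi_v\Theta_v$.
\end{lemma}
\noindent\textit{Proof:}
The difference is $\sum_v\pi_v'A_v\Theta_v$. It vanishes unless $\tau$ is in phase 1 of some node $v$, where it equals
\[
S_{v,1}'\Big(A_v\Theta_v-\sum_{u^+=v}A_u\Theta_u\Big).
\]
In this phase $\lambda_v=1$ and $\lambda_u=0$, so $\Theta_v\ge\Theta_u$. With $\ell=\ell(v)$, we also have $\sum_uA_u\le56\ell^22^\ell+56(\ell+1)2^\ell\le A_v$.
\done

\subsubsection{The data}

\emph{Messages.} For each real node $v$ with children $u,u'$, draw a uniform pair of \emph{hints} $\boldsymbol\zeta_u,\boldsymbol\zeta_{u'}\in\mathbb Z_{w_v}^J$ subject to
\[
\boldsymbol\zeta_u+\boldsymbol\zeta_{u'}=\kb_v-t_v\one\pmod{w_v}.
\]
The \emph{message} of a real node $v$ is a string of $r$ bits, viewed as an element of $\mathbb F=\mathbb F_{2^r}$. Its first half holds $\boldsymbol\zeta_v$ and the offsets $\kb_u-t_u\one$ of its children, where these exist. Its second half is zero. We call a field element \emph{valid} if its second half is zero. Fields of a message are always read modulo the appropriate window length.

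\emph{Shares.} Each site $s$ carries $J$ \emph{shares} $a_{s,1},\dots,a_{s,J}\in\mathbb F$. They are uniform subject to one constraint for each real $v$: the sum $\sum_ja_{k_{v,j},\,j}$ equals the message of $v$.

\emph{Bits.} Each share is encoded by a uniform polynomial over $\mathbb F$ of degree at most $D$ whose constant term is the share. We evaluate it at $2D$ fixed distinct nonzero points and write the result as $2Dr$ bits in $\{\pm1\}$. Any $D$ of these field elements are uniform and independent of the share. Distinct codewords differ in at least $D$ bits.

Each site now has $B$ bits $b^\iota_s$, where the index $\iota$ belongs to the codeword of share number $j(\iota)$. For integers $s$ outside all windows put $b_s^\iota=1$. A \emph{word} $\bb\in\{\pm1\}^B$ is a $J$-tuple of codewords. Its \emph{content} is the sum of the $J$ encoded shares, and the word is valid if its content is. The word stored at $\kb\in I_v^J$ is $\bb(\kb):=(b^\iota_{k_{j(\iota)}})_\iota$.

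The content of $\bb(\kb_v)$ is the message of $v$. For any other $\kb\in I_v^J$ the content is uniform, because it involves an unconstrained share. Let $\mathcal G$ be the event that none of these other words is valid. Then
\begin{equation}\label{eq:G}
\Pr(\mathcal G^c)\le2T\cdot T^J\cdot2^{-3JL}\le2^{-L}.
\end{equation}

\subsubsection{The function}

\emph{Reading a bit with ridge functions.} Fix a smooth $\theta$ with $\theta(t)=t$ for $|t|\le1/4$ and $\theta(t)=0$ for $|t|\ge3/8$. For $b\in\{\pm1\}^{\mathbb Z}$ let
\[
\Phi_b(p)=\sum_sb_s\,\theta(p-s),\qquad G_b(p,y)=\frac12\int_{-1}^1\Phi_b'(p+ty)\,dt .
\]
Then
\begin{equation}\label{eq:ridge}
yG_b(p,y)=\tfrac12\Phi_b(p+y)-\tfrac12\Phi_b(p-y).
\end{equation}
Both $G_b$ and $yG_b$ are bounded, with bounded derivatives of each order, uniformly in $b$. Write $G_1$ for the all-ones sequence and define
\[
E_b(p,y,\rho)=\frac{y^2}{2\rho}+yG_b(p,y)+\frac\rho2G_1(p,y)^2 .
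\]

\begin{lemma}[Register]\label{l:reg}
For all $p$ and all sufficiently small $\rho>0$, there is $y^*$ such that for all $y$
\[
|\partial_yE_b|\ge\frac{|y-y^*|}{2\rho},\qquad|\partial_pE_b|\le C|y-y^*|,\qquad|\partial_\rho E_b|\le\frac{C|y-y^*|}\rho+\frac{|y-y^*|^2}{\rho^2}.
\]
If $|p-s|\le1/8$ for an integer $s$, then $y^*=-\rho b_s$.
\end{lemma}
\noindent\textit{Proof:}
The contraction $y\mapsto-\rho G_b(p,y)$ has a fixed point $y^*$, and $|y^*|\le C\rho<1/8$. For $|y|<1/8$, the interval between $p-y$ and $p+y$ meets the support of at most one $\theta(\cdot-s)$. There $G_b=\pm G_1$, so $E_b=(y+\rho G_b)^2/(2\rho)$. Hence all first partial derivatives of $E_b$ vanish at $y^*$. Now integrate, from $y^*$ to $y$, the global bounds
\[
\partial_y^2E_b\ge\frac1\rho-C\ge\frac1{2\rho},\qquad|\partial_y\partial_pE_b|\le C,\qquad|\partial_y\partial_\rho E_b|\le\frac{|y|}{\rho^2}+C .
\]
If $|p-s|\le1/8$ and $|y|\le1/8$, then $G_b(p,y)=b_s$, which gives the last claim.
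\done

Fix a large constant $C_0$ and a smooth convex $V$ on $[0,\infty)$ that equals $t^2/2$ on $[0,C_0]$ and is affine on $[2C_0,\infty)$. The energy of the register of head $h$ is
\begin{equation}\label{eq:R}
\mathcal R_h=\Gamma g_hV\Big(\frac{\norm{\y_h}}{g_h}\Big)+\frac\Gamma{\sqrt B}\sum_\iota\Big[y_{h,\iota}\,G_{b^\iota}(p_{h,j(\iota)},y_{h,\iota})+\frac{\rho_h}2G_1(p_{h,j(\iota)},y_{h,\iota})^2\Big].
\end{equation}
Where $\norm{\y_h}<C_0g_h$, it equals $\frac\Gamma{\sqrt B}\sum_\iota E_{b^\iota}(p_{h,j(\iota)},y_{h,\iota},\rho_h)$.

\emph{Evaluating the penalty from the registers.} The ideal penalty depends on the keys, so it cannot be part of $\psi$. We replace it by a function that takes the keys from the registers. Fix a smooth $\omega:[0,\infty)\to[0,1]$ that is $1$ on $[0,1/4]$ and $0$ on $[1/2,\infty)$. With $\bar\rho_h=\bar g_h/\sqrt B$, let
\[
\omega_{h,\bb}(\y_h)=\omega\big(\norm{\y_h/\bar\rho_h+\bb}^2/D\big).
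\]
Distinct words are at distance at least $2\sqrt D$, so these functions have disjoint supports. Their derivatives of order $i\le3$ are at most $P/\bar g_h^{\,i}$.

While $c_v>0$, the quantity $q_v$ involves only the keys of $v$ and of its children. For a real node $v$ with children $u,u'$ define
\begin{align*}
X_v^{\rm self}&=\sum_{\kb\in I_v^J}\ \sum_{\bb\text{ valid}}\omega_{h(v),\bb}\ \chi\big(q_v[\kb,\bb]\big),\\
X_v^{\rm ch}&=\sum_{\kb\in I_u^J,\ \kb'\in I_{u'}^J}\ \sum_{\bb,\bb'\text{ valid}}\omega_{h(u),\bb}\ \omega_{h(u'),\bb'}\ \chi\big(q_v[\kb,\kb',\bb,\bb']\big).
\end{align*}
In the first line, $q_v$ is computed as if $v$ had the key $\kb$ and its children had the keys named in the content of $\bb$. In the second, it is computed as if the children had the keys $\kb,\kb'$ and $v$ had the key determined by the hints in $\bb,\bb'$. For a leaf, both functions are defined as $\chi(q_v)$, which involves no secret. Put
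\begin{equation}\label{eq:W}
W=c_\top+\sum_{v\text{ real}}c_v\big(1-(1-S_{v,4})X_v^{\rm ch}-S_{v,4}X_v^{\rm self}\big).
\end{equation}

Whenever one of the sums $X$ has a nonzero coefficient in Eq.~\ref{eq:W}, the heads whose registers it uses are anchored and released, and they enter $q_v$ with weight $1$. A candidate key of such a head $h$ then contributes only if it is within distance $1/8$ of $\pb_h$. So the terms of the sum have disjoint supports, and $0\le X\le1$. At any time, at most two of the sums use a given register. For a head at level $\ell$ this gives
\begin{equation}\label{eq:force}
\norm{\nabla_{\y_h}W}\le P\,2^\ell/\bar g_h\le P\,\Gamma/\Lambda .
\end{equation}

The unscaled hard function is
\[
F=-\tau+\mu\sum_h\sqrt{1+\norm{\z_h}^2}+W+\sum_h\mathcal R_h .
\]
The data enter only through the terms $yG_{b^\iota}$ of Eq.~\ref{eq:R}, which are sums of ridge functions by Eq.~\ref{eq:ridge}. Let $\Psi$ be the sum of all other terms. It is a fixed smooth function.

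\begin{lemma}[Smoothness and gap]\label{l:smooth}
The derivatives of $\Psi$ of orders one to three have norm at most $P\Lambda^5T$. Moreover, $F({\bf 0})-\inf F\le P\Lambda^5T$ for all data.
\end{lemma}
\noindent\textit{Proof:}
By the disjointness of supports and the bounds above, the derivatives of $W$ are at most $PT$. The function $(\y,g)\mapsto gV(\norm\y/g)$ is homogeneous of degree one. It is a linear combination of $\norm\y$ and $g$ where $\norm\y\ge2C_0g$, and it equals $\norm\y^2/(2g)$ where $\norm\y\le C_0g$. Its first three derivatives are therefore at most $C$ for $g\ge1$. So the first term of $\mathcal R_h$ contributes at most $C\Gamma\Lambda^3$. The terms with $G_1^2$ contribute at most $C\Lambda\Gamma\sqrt B=C\Lambda^3T$.

For the gap, note that $W\ge c_\top$, that $-\tau+c_\top\ge-PT$ and that $\mathcal R_h\ge-C\Gamma\sqrt B$, while $F({\bf 0})\le P\Gamma\sqrt B$.
\done

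\subsubsection{Critical points reveal the key of the root}

\begin{framed}
\begin{lemma}\label{l:key}
On the event $\mathcal G$, every point with $\norm{\nabla F}\le\eta$ satisfies $\norm{\pb_{h(\rm root)}-\kb_{\rm root}}<1/8$.
\end{lemma}
\end{framed}
\noindent\textit{Proof:}
Fix such a point.

\textbf{(a) The registers hold the data.} The gradient in $\y_h$ of the second term of Eq.~\ref{eq:R} has norm at most $C\Gamma$, with $C$ independent of $C_0$. That of $W$ has norm at most $\Gamma$. If $\norm{\y_h}\ge C_0g_h$, then the first term has gradient norm at least $C_0\Gamma$, which is impossible for large $C_0$. So $\norm{\y_h}<C_0g_h$.

Let $\y_h^*$ collect the points $y^*$ of Lemma~\ref{l:reg}. That lemma gives
\begin{equation}\label{eq:close}
\norm{\y_h-\y_h^*}\le\frac{2g_h}\Gamma\big(\eta+\norm{\nabla_{\y_h}W}\big).
\end{equation}
By Eq.~\ref{eq:force} and the choice of $c_1$ and $c_2$, this is at most $g_h/(4\sqrt{2rJ})=\rho_h\sqrt D/4$.

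Consider a sum $X$ with nonzero coefficient in Eq.~\ref{eq:W}, and a head $h$ whose register it uses. This head is released, so $\rho_h=\bar\rho_h$. If no candidate key is within distance $1/8$ of $\pb_h$, then $X$ and $\chi(q_v)$ both vanish near the point. Otherwise there is exactly one such candidate $\kb$, and $\y_h^*=-\bar\rho_h\bb(\kb)$. Near the point, $\omega_{h,\bb}$ then equals $1$ for $\bb=\bb(\kb)$ and $0$ for every other word.

On $\mathcal G$, the word $\bb(\kb)$ is valid exactly when $\kb$ is the true key, and then its content is the true message. If every head used by $X$ is at its true key, $X$ therefore computes $q_v$ with the true keys. If one is not, $X$ and $\chi(q_v)$ both vanish nearby. In all cases $X=\chi(q_v)$ near the point.

The coefficients in Eq.~\ref{eq:W} are nonnegative, so a vanishing coefficient also has vanishing derivative. Hence $\nabla W=\nabla U$ at the point, and in particular $\nabla_{\y_h}W={\bf 0}$. Eq.~\ref{eq:close} improves to $\norm{\y_h-\y_h^*}\le2g_h\eta/\Gamma$. View $\mathcal R_h$ as a function of $(\pb_h,\y_h,g_h)$. Lemma~\ref{l:reg} and the Cauchy--Schwarz inequality give
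\begin{equation}\label{eq:react}
\begin{aligned}
\norm{\nabla_{\pb_h}\mathcal R_h}&\le C\Gamma\norm{\y_h-\y_h^*}\le Cg_h\eta,\\
|\partial_{g_h}\mathcal R_h|&\le\Gamma\big(C\norm{\y_h-\y_h^*}/g_h+\norm{\y_h-\y_h^*}^2/g_h^2\big)\le C\eta .
\end{aligned}
\end{equation}

\textbf{(b) A penalty is large, or all heads are in place.} We have $\nabla_{\z_h}U=\beta_h\eb_h$ with a scalar $\beta_h\ge0$. If $h$ enters $q_v$ with weight $1$, then $\beta_h\ge2c_v|\chi'(q_v)|$. By Eq.~\ref{eq:react},
\begin{equation}\label{eq:trans}
\Big\|\beta_h\eb_h+\frac{\mu\,\z_h}{\sqrt{1+\norm{\z_h}^2}}\Big\|\le Cg_h\eta .
\end{equation}
For a parked head, $\eb_h=\z_h$ and $g_h=1$. The two terms then point in the same direction, so
\begin{equation}\label{eq:park}
\norm{\eb_h}\le C\mu\qquad\text{for every parked head.}
\end{equation}

Call a node $v$ \emph{strong} if $\pi_v\ge1/2$. We claim that
\begin{equation}\label{eq:dich}
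\text{some strong $v$ has $\Theta_v\ge3/4$,}\qquad\text{or}\qquad\norm{\eb_h}\le C\mu\ \text{ for all }h .
\end{equation}
Suppose that the first alternative fails, so that $\top$ is not strong. Let $h$ be a head that is not parked. Then $\tau$ lies between the start of phase 2 of some node $u$ with $h(u)=h$ and the end of phase 6 of $u^+$. If $S_{u^+,1}\le1/2$ take $v=u$, and otherwise take $v=u^+$. In both cases $v$ is strong, hence real, and $h$ enters $q_v$ with weight $1$.

As $\chi(q_v)>1/4$, we have $|\chi'(q_v)|\ge1/C$ and thus $\beta_h\ge w_v/C$. Also $g_h\le\Lambda w_v$. Eq.~\ref{eq:trans} now gives $\norm{\eb_h}\le C(\mu+\Lambda\eta)\le C\mu$, which proves the claim.

\textbf{(c) The derivative along the intended path.} Let $\partial=\partial_\tau+\sum_h\gb_h'\cdot\nabla_{\z_h}$. Then $\partial\eb_h={\bf 0}$ and $|\partial F|\le P\eta$. The square-root terms contribute at most $P\mu$ to $\partial F$. By Eqs.~\ref{eq:gate} and~\ref{eq:react},
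\[
|\partial\mathcal R_h|=\big|g_h'\,\partial_{g_h}\mathcal R_h+(\one+\gb_h')\cdot\nabla_{\pb_h}\mathcal R_h\big|\le P\Lambda\eta .
\]
Next, $\partial q_v=\lambda_v'\sum_{u^+=v}\norm{\eb_{h(u)}}^2$ vanishes outside phase 7 of $v$. In that phase the heads of the children are parked and $c_v|\lambda_v'|\le P$. So Eq.~\ref{eq:park} gives $\sum_vc_v|\partial\Theta_v|\le P\mu^2$. Altogether, for large $c_2$,
\begin{equation}\label{eq:bal}
\Big|-1+\sum_vc_v'\Theta_v\Big|\le\frac14 .
\end{equation}

In the first alternative of Eq.~\ref{eq:dich}, Lemma~\ref{l:mono} gives $\sum_vc_v'\Theta_v\ge3/2$, contradicting Eq.~\ref{eq:bal}. So $\top$ is not strong and the second alternative holds. The real nodes then contribute at most $P\mu^2$ to the sum, which forces $c_\top'\ne0$. Hence $\tau$ is in phase 1 of $\top$. There the head of the root is anchored, and $\pb_{h(\rm root)}-\kb_{\rm root}=\eb_{h(\rm root)}$ has norm at most $C\mu<1/8$.
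\done

\subsubsection{The finite sum}\label{s:sum}

Let $m=\lfloor\sqrt{n_\epsilon/d_\epsilon}\rfloor^2$, so that $n_\epsilon/(4d_\epsilon)\le m\le n_\epsilon/d_\epsilon$. For each bit $b_s^\iota$, draw independently a uniform vector of \emph{signs} $(\sigma^\iota_{s,i})_{i\le m}\in\{\pm1\}^m$ with sum $b_s^\iota\sqrt m$. Outside the windows use a fixed such vector. Then
\[
\Phi_{b^\iota}=\frac1{\sqrt m}\sum_{i=1}^m\Phi_{\iota,i},\qquad\Phi_{\iota,i}(p):=\sum_s\sigma_{s,i}^\iota\,\theta(p-s).
\]
By Eq.~\ref{eq:ridge}, $F-\Psi$ is the sum of the $n_0=4(H+1)Bm$ functions
\[
\pm\frac{\Gamma}{2\sqrt{Bm}}\,\Phi_{\iota,i}\big(\tau+z_{h,j(\iota)}\pm y_{h,\iota}\big),
\]
where the two signs $\pm$ agree. Each is a ridge function with a fixed direction of norm $\sqrt3$, which we normalize.

Put $f=(\epsilon/\eta)F$ and $\psi=(\epsilon/\eta)\Psi$. To obtain $n$ components, repeat each ridge function $\lfloor n/n_0\rfloor$ times, multiply it by $(\epsilon/\eta)\,n/\lfloor n/n_0\rfloor$, and give the remaining components the zero link. The first three derivatives of each link are at most
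\[
C\,\frac\epsilon\eta\,\frac{n_0\Gamma}{\sqrt{Bm}}\le P\Lambda^2\,\frac{\epsilon T\sqrt m}\eta .
\]

Let $T$ be the largest power of two with $T\le L^{-c_3}/(\epsilon\sqrt m)$. For a large constant $c_3$, the last bound and Lemma~\ref{l:smooth} give part (i) of Theorem~\ref{t:lower}. Note that $T^2\ge d_\epsilon/(4L^{2c_3})$.

Finally, let $D=\lfloor d_\epsilon/L^{c_4}\rfloor$, with $c_4$ large compared with $c_3$. Then $D\ge1$ if $c\ge c_4$. Since $B=48L^3D$, we have $B\le T^2$ and $n_0\le d_\epsilon m\le n$. The number of variables is $1+2(H+1)(J+B)\le d$, and $f$ does not depend on the remaining coordinates.

\subsubsection{The number of queries}

\begin{lemma}[Weak hiding]\label{l:hide}
For $m_0\le m/2$, the laws of the first $m_0$ signs of a bit under $b=1$ and $b=-1$ have total variation distance at most $6\sqrt{m_0/m}$.
\end{lemma}
\noindent\textit{Proof:}
Let $\Sigma_i$ be the sum of the first $i<m_0$ signs. These are drawn without replacement, so $\E\Sigma_i^2\le i+i^2/m\le m$. The next sign has conditional mean $(b\sqrt m-\Sigma_i)/(m-i)$, whose square has expectation at most $16/m$. The Kullback--Leibler divergence of a sign from a fair one is at most its squared mean. So both laws have divergence at most $16m_0/m$ from the uniform law. Pinsker's inequality and the triangle inequality finish the proof.
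\done

\pf{Theorem~\ref{t:lower}}
It remains to prove (ii). Let
\[
m_0=\Big\lfloor\frac{m}{(480(H+1)rJ)^2}\Big\rfloor,\qquad Q=\frac{TD(m_0+1)}4 .
\]
By the choice of $T$, $D$ and $m$, we have $Q\ge L^{-c}\sqrt{n_\epsilon d_\epsilon}/\epsilon$ for a large constant $c$. Consider an algorithm with at most $Q$ queries. The functions $\theta(\cdot-s)$ have disjoint supports, so each answer, including all derivatives, is determined by at most one sign. On $\mathcal G$, a successful output determines $\kb_{\rm root}$ by rounding (Lemma~\ref{l:key}). We bound the probability of guessing this key after reading $Q$ signs.

\textbf{(a) From signs to sites.} The signs of a bit are exchangeable, so we may assume that they are read in order. By Lemma~\ref{l:hide}, the law of the first $m_0$ of them is a mixture $(1-\beta)\mathcal P+\beta\mathcal P_b$. Here $\mathcal P$ does not depend on the bit, and $\beta\le1/(80(H+1)rJ)$. Choose the mixture component of each bit in advance, and call the bit \emph{leaky} if it is the second one.

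A bit is \emph{compromised} if it is leaky, or once more than $m_0$ of its signs have been requested. Until then its signs can be simulated without knowing it. Afterwards they are drawn from their conditional law given the bit and the earlier signs.

A site is \emph{exposed} once $D$ of its bits are compromised. Until then its compromised bits involve fewer than $D$ values of each polynomial, so they can be simulated without knowing its shares. Upon exposure, the simulator receives all $J$ shares of the site and completes the polynomials according to their conditional law. The whole run is thus simulated exactly by a procedure that sees only the shares of exposed sites. We process the exposures one at a time.

The expected number of leaky bits is $\beta(H+1)TB\le TD/40$. With probability at least $9/10$ there are fewer than $TD/4$ of them. At most $Q/(m_0+1)=TD/4$ other bits are compromised. In this case fewer than $T/2$ sites are exposed.

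\textbf{(b) From sites to keys.} Call a real node \emph{paid} if at least half of its window is exposed. Call it \emph{covered} if every leaf of its subtree has a paid node on its path to the root, endpoints included. An internal node is covered if and only if both of its children are. If the root is covered, then $\sum_{v\text{ paid}}w_v\ge T$, so at least $T/2$ sites are exposed.

Call $v$ \emph{hit} if all $J$ coordinates of $\kb_v$ are exposed sites. The shares can be generated lazily. Each newly exposed share is uniform, except that when a node $v$ becomes hit, the last of its $J$ constrained shares is set so that their sum is the message of $v$. Define a second experiment in which this exception is applied only if $v$ is covered after the current exposure. The two experiments coincide until an uncovered node is hit.

Fix a real node $v$. Run the second experiment until just before the exposure that makes $v$ covered, or to the end if there is none. This run does not use $\kb_v$. It does not use the message of $v^+$, which is uncovered or equals $\top$. The only other secrets that depend on $\kb_v$ are the hints of the children of $v$. At most one child is covered, so the run uses at most one hint, and it is selected before either has been used. Each hint alone is uniform and independent of $\kb_v$ and of the remaining secrets. Hence this run is independent of $\kb_v$.

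During this run $v$ is not paid, so less than half of $I_v$ is exposed. The probability that $v$ is hit while uncovered is therefore at most $2^{-J}$. By a union bound, the two experiments differ with probability at most $2T\,2^{-J}\le2^{1-L}$. The same independence shows that, in the second experiment, the root stays uncovered and its key is guessed with probability at most $T^{-J}\le2^{-L}$.

Together with Eq.~\ref{eq:G} and part (a), the success probability is at most
\[
2^{-L}+\frac1{10}+2^{1-L}+2^{-L}\le\frac14 .
\]
\done

\end{document}
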